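\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{An iterative process without inverting the derivative,\\ beyond the Kantorovich condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add one explicitly computed scalar parameter to the inversion-free process of Ulm and Kogan. For Banach space operators with a Lipschitz derivative, the new process converges under Hadamard's integral condition for solvability, which is sharp. Under Kantorovich's conditions ($h=B^2\eta K\le 1/2$) it coincides with the original process. If the Lipschitz constant $K$ and the bound $B$ for the inverse derivative are valid in the whole space, then $h$ may be arbitrary, and convergence of order $2$ begins after at most $65h+11$ steps. For large $h$ and for systems of large dimension in the maximum norm, no deterministic method has a worst-case number of evaluations smaller by more than a constant factor. For the original process in Hilbert space, with a self-adjoint derivative bounded below by $1/B$ everywhere, we show that the exact condition is $h<1$.
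\end{abstract}

\section{Introduction}

Each step of Newton's method solves a linear equation. One can avoid this, and keep the order $2$, by improving an approximate inverse of the derivative along with the approximate solution. Kogan, Sapir, Sapir, Sapir and Sapir \cite{KS} proved that such a process converges when the Kantorovich number $h$ does not exceed $a\approx0.478$. The best constant in a theorem of that form is $1/2$, and it is known to be admissible \cite{Bu,PP}.

The restriction on $h$ confines the process to good initial approximations. A solution, however, exists under a much weaker condition, which goes back to Hadamard and allows arbitrarily large $h$. The process may fail under that condition.

In this paper we close the gap with one scalar parameter. A step still uses one value of the operator, one value of its derivative and two products of linear operators, and only the initial derivative is inverted. Under the hypotheses of \cite{KS} the parameter vanishes at once, and the iterates are the original ones. We also bound the number of steps, and determine how far the original process can go for positive definite derivatives.

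\subsection{General Setup}

Let $X,Y$ be real Banach spaces and $G=\{x\in X:\norm{x-x_0}\le R\}$, where $0<R\le\infty$. We solve
\begin{equation}\label{eq}
P(x)=0,
\end{equation}
where $P$ takes values in $Y$, is Fr\'echet differentiable in a neighbourhood of $G$, and its derivative has Lipschitz constant $K>0$ in $G$. We assume that $y_0=P(x_0)\neq0$ and that $U_0=[P'(x_0)]^{-1}$ exists. Our process is
\begin{equation}\label{proc}
x_{n+1}=x_n-U_n\bigl(P(x_n)-\tau_{n+1}y_0\bigr),\qquad
U_{n+1}=\bigl[2I-U_nP'(x_{n+1})\bigr]U_n .
\end{equation}
The choice $\tau_1=\tau_2=\dots=0$ gives the process of \cite{KS}, which we call the \emph{original process}.

We choose the parameter as follows. Start with $\tau_0=1$, $q_0=0$. At step $n$ compute
\begin{equation}\label{aux}
\begin{aligned}
\ell_n&=K\norm{U_n},& r_n&=\min\Bigl\{\frac{1-q_n^2}{\ell_n},\;R-\norm{x_n-x_0}\Bigr\},\\
z_n&=\norm{U_n(P(x_n)-\tau_ny_0)},\qquad&\Delta_n&=(1-q_n^2)r_n-\tfrac12\ell_nr_n^2,
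\end{aligned}
\end{equation}
and set
\begin{equation}\label{rule}
\delta_n=\min\{\Delta_n,\;z_n+\tau_n\norm{U_ny_0}\},\qquad
\tau_{n+1}=\tau_n-\frac{\delta_n-z_n}{\norm{U_ny_0}},\qquad
q_{n+1}=q_n^2+\ell_n\delta_n .
\end{equation}
The rule uses $K$, $R$ and three norms. It requires no bound for $[P'(x)]^{-1}$. By convergence \emph{of order $2$} we mean an estimate $\norm{x_n-x^*}\le C\theta^{2^n}$ with $\theta<1$.

\subsection{Structure of the Paper}

Section \ref{prev} reviews earlier work. Section \ref{main} contains the convergence theorem, an outline of its proof, and two complementary theorems. Section \ref{num} gives an example, and Section \ref{sum} a summary. The complete proofs are in the appendix.

\section{Previous Results}\label{prev}

\subsection{Iterative Methods Without Inversion}

The original process appears in Ulm \cite{Ul} and Hald \cite{Ha}. In \cite{KS} it is traced to a 1974 paper of Kogan. For its convergence under Kantorovich's condition $h\le1/2$, see Burmeister \cite{Bu} and Potra and Pt\'ak \cite{PP}. Later papers treat regular smoothness \cite{GW}, weaker moduli of continuity \cite{EH} and refined Lipschitz-type hypotheses \cite{Ar}. These theorems are all semilocal: the initial residual must be small in relation to the nonlinearity. Airapetyan and Puzynin \cite{AP} introduced a continuous analogue of Newton's method with simultaneous approximation of the inverse.

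\subsection{The Theorem of Kogan et al.}

Let $a\in(0.477,0.478)$ be the real root of $a^3+2a^2+3a-2=0$. Theorem 1 of \cite{KS} assumes
\[
\norm{U_0}\le B,\qquad \norm{P(x_0)}\le\eta,\qquad h=B^2\eta K\le a,
\]
and $\norm{P''}\le K$ in the ball $G$ of radius $R=\frac{2-a-a^2}{2(1-a-a^2)}B\eta>2B\eta$. It concludes that the original process converges to a solution $x^*\in G$, with
\[
\norm{x_n-x^*}\le\frac{h(1+h)}2\,\frac{S^{n-1}}{1-S}\,(N_1h)^{2^n-2}B\eta,
\qquad N_1=\frac{h^2+2h+3}2,\quad S=\frac{1+h}{N_1}.
\]

\subsection{Equations With a Large Initial Residual}

Integral conditions for solvability, and their proof by lifting a segment, are due to Hadamard, L\'evy and John; see \cite{Jo}. Following the lifted curve by Newton steps is the classical continuation method. The idea of counting these steps by a weighted length of the curve is taken from Shub \cite{Sh}.

When $\norm{[P'(x)]^{-1}}\le B$ everywhere, the damped Newton method of Polyak and Tremba \cite{PT} reaches its quadratic phase within $2h$ steps. It solves a linear equation at every step. Yudin and Gasnikov \cite{YG} obtained a lower bound of this order for methods of Gauss--Newton type, in the Euclidean norm, on systems with a uniformly surjective Jacobian. Our lower bound concerns square systems, the maximum norm and all deterministic methods.

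\section{Main Results}\label{main}

\subsection{Convergence of the Iterative Process}

\subsubsection{Sufficient Conditions for Convergence}

\begin{theorem}\label{t1}
Let $0<\rho\le R$ be finite, and let $m$ be continuous and nonincreasing on $[0,\rho]$ and positive on $[0,\rho)$. Suppose that:
\begin{itemize}
\item[$1^\circ$] $\norm{P(x_0)}\le\eta$.
\item[$2^\circ$] $\norm{P'(x)-P'(x')}\le K\norm{x-x'}$ for $x,x'\in G$.
\item[$3^\circ$] For $\norm{x-x_0}<\rho$, the operator $P'(x)$ is invertible and $\norm{[P'(x)]^{-1}}\le1/m(\norm{x-x_0})$.
\item[$4^\circ$] $\eta\le\int_0^\rho m(t)\,dt$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[(a)] The process \eqref{proc}--\eqref{rule} is well defined, remains in $G$, and converges to a solution $x^*$ of \eqref{eq} with $\norm{x^*-x_0}\le\rho$.
\item[(b)] If
\[
H=\int_0^\rho\max\Bigl\{\frac K{m(t)},\frac1{R-t}\Bigr\}\,dt<\infty,
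\]
then there is $N\le65H+11$ such that $\tau_n=0$ for $n\ge N$ and
\begin{equation}\label{rate}
\norm{x_{N+j}-x^*}\le2^{-2^j}\rho,\qquad j=0,1,2,\dots
\end{equation}
\item[(c)] Assume only $1^\circ$, $2^\circ$ and Kantorovich's conditions
\[
\norm{U_0}\le B,\qquad h=B^2\eta K\le\frac12,\qquad R\ge\rho_0=\frac{1-\sqrt{1-2h}}{BK}.
\]
Then $3^\circ$ and $4^\circ$ hold with $\rho=\rho_0$ and $m(t)=1/B-Kt$, and $\tau_n=0$ for all $n\ge1$.
\end{itemize}
\end{theorem}

Since $\rho_0\le2B\eta$, the hypotheses of \cite{KS} fall under (c). There our iterates are the original ones, so all the known error estimates apply to them unchanged.

Condition $4^\circ$ is sharp. Let $m$ be any $K$-Lipschitz function as in the theorem, continued as a constant beyond $\rho$. The scalar function $P(x)=\int_0^xm(|t|)\,dt-\eta$ satisfies $1^\circ$--$3^\circ$ with $x_0=0$. If $4^\circ$ fails, it has no zero in $[-\rho,\rho]$.

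The choices $m(t)=1/B$ and $m(t)=1/B-K_0t$ give the next statement. In the second case, $3^\circ$ follows from Banach's lemma on the inverse operator.

\begin{corollary}\label{cor}
Let $1^\circ$ and $2^\circ$ hold with $R=\infty$.
\begin{itemize}
\item[(i)] If $\norm{[P'(x)]^{-1}}\le B$ for $\norm{x-x_0}<B\eta$, then the process converges for every value of $h=B^2\eta K$. Estimate \eqref{rate} holds with $\rho=B\eta$ and $N\le65h+11$.
\item[(ii)] If $\norm{U_0}\le B$, $\norm{P'(x)-P'(x_0)}\le K_0\norm{x-x_0}$ and $0<h_0=B^2\eta K_0\le1/2$, then the process converges, however large $K$ is. For $h_0<1/2$, part (b) applies with $H=\frac K{2K_0}\ln\frac1{1-2h_0}$.
\end{itemize}
\end{corollary}

\subsubsection{Sketch of the Convergence Proof}

The inequality $z_n\le\Delta_n$ is Kantorovich's test for the equation $P(x)=\tau_ny_0$, written for the approximate inverse $U_n$. A step of the process preserves this test. For a fixed right-hand side, this is the mechanism behind the known constant $1/2$ \cite{Bu,PP}. Rule \eqref{rule} spends all the slack in the test on decreasing $\tau$.

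We must show that the parameter cannot stall. Conditions $3^\circ$ and $4^\circ$ give a curve $\xi$ of finite length with $P(\xi(\tau))=\tau y_0$. If $\lambda_n$ is the length of its arc over $[\tau_{n+1},\tau_n]$, we prove
\[
\delta_n\le\tfrac23\delta_{n-1}+2\lambda_n .
\]
Hence $\delta_n\to0$. But while $\tau_{n+1}>0$, the number $\delta_n$ is at least a fixed fraction of the radius of a ball around $\xi(\tau_n)$ in which the derivative is guaranteed to be invertible. Comparing these two facts gives convergence and the bound for $N$.

\subsection{Nonlinear Systems of Equations}

Equip $\R^d$ with the maximum norm. Then $\norm{U_n}$ is the largest absolute row sum, so \eqref{aux}--\eqref{rule} add only $O(d^2)$ operations to a step.

Let $\mathcal P_d$ be the class of $C^2$ maps $P:\R^d\to\R^d$ such that $\norm{P(0)}\le\eta$, and $\norm{[P'(x)]^{-1}}\le B$, $\norm{P''(x)}\le K$ for all $x$. Let $0<\varepsilon\le1/10$. By Corollary \ref{cor}, on this class our process attains the error $\varepsilon B\eta$ after at most
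\[
65h+\log_2\log_2(1/\varepsilon)+12
\]
evaluations of $P$ and $P'$. Neither of the two main terms can be reduced in order, uniformly in the dimension, even by a method that inverts matrices.

\begin{theorem}\label{t2}
Suppose that:
\begin{itemize}
\item[$1^\circ$] $h=B^2\eta K\ge400$, $0<\varepsilon\le1/10$ and $d\ge(T+1)(T+2)$.
\item[$2^\circ$] A deterministic method evaluates $P$ and $P'$ at $T$ adaptively chosen points and, for every $P\in\mathcal P_d$, returns a point within $\varepsilon B\eta$ of a solution.
\end{itemize}
Then $T\ge\max\{h/1000,\;\log_2\log_2(1/\varepsilon)-2\}$.
\end{theorem}

\subsection{The Process Without the Parameter}

The parameter cannot be omitted from Theorem \ref{t1}. For positive definite derivatives we can say exactly when it becomes necessary.

\begin{theorem}\label{t3}
Let $X=Y$ be a Hilbert space, and suppose that:
\begin{itemize}
\item[$1^\circ$] $\norm{P(x_0)}\le\eta$, and $P'$ has Lipschitz constant $K$ in $X$.
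\item[$2^\circ$] $P'(x)$ is self-adjoint and $P'(x)\ge B^{-1}I$ for all $x\in X$.
\item[$3^\circ$] $h=B^2\eta K<1$.
\end{itemize}
Then the original process converges with order $2$ to the unique solution of \eqref{eq}. For $h=1$ it may fail to approach the solution, even when $X=\R$.
\end{theorem}

\section{Numerical Results}\label{num}

Take
\[
P(x)=x+\tfrac12x|x|-1,\qquad x_0=0,\qquad R=\infty .
\]
Here $P'(x)=1+|x|$, so $B=K=\eta=h=1$, and $x^*=\sqrt3-1$. The original process gives $x_1=1$ and $U_1=0$. It then stays at $1$, although $P(1)=1/2$.

Corollary \ref{cor}(i) applies to this equation. Rule \eqref{rule} gives $\delta_0=\Delta_0=1/2$ and $\tau_1=1/2$. Next, $z_1+\tau_1|U_1y_0|=5/16<\Delta_1=9/16$, so $\tau_2=0$. The first iterates, rounded, are:
\begin{center}
\begin{tabular}{|c|c|l|l|c|}
\hline
$n$&$\tau_n$&$x_n$&$U_n$&$|x_n-x^*|$\\ \hline
0&1&0&1&$7.3\cdot10^{-1}$\\
1&0.5&0.5&0.5&$2.3\cdot10^{-1}$\\
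2&0&0.6875&0.578125&$4.5\cdot10^{-2}$\\
3&0&0.73153687&0.577521&$5.1\cdot10^{-4}$\\
4&0&0.73205088&0.577350&$7.6\cdot10^{-8}$\\ \hline
\end{tabular}
\end{center}

\section{Summary}\label{sum}

\begin{enumerate}
\item With one scalar parameter, the condition $h\le a$ is replaced by the sharp solvability condition $\eta\le\int_0^\rho m$. The order is $2$ whenever $H<\infty$. Under Kantorovich's conditions the process is unchanged.
\item For a uniformly bounded inverse derivative, the process needs $O(1+h+\log\log(1/\varepsilon))$ evaluations. For $h\ge400$ this order is optimal among deterministic methods, in the maximum norm and in large dimension. The constants are not optimized, and we prove no lower bound for the Euclidean norm or for nonconstant $m$.
\item For self-adjoint derivatives bounded below by $1/B$ in a Hilbert space, the exact threshold of the original process is $h=1$.
\end{enumerate}

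\section{Appendix}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $g_n(t)=(1-q_n^2)t-\ell_nt^2/2$. This function increases on $[0,r_n]$, and $g_n(r_n)=\Delta_n$. The function $t-g_n(t)=q_n^2t+\ell_nt^2/2$ increases for all $t\ge0$.

\medskip\noindent\textbf{Step 1. The process is well defined.}
We show by induction that $x_n\in G$, $U_n$ is invertible, $\tau_n\in[0,1]$, and
\begin{equation}\label{inv}
\norm{I-U_nP'(x_n)}\le q_n^2,\qquad q_n\le0.545,\qquad z_n\le\Delta_n .
\end{equation}
This holds for $n=0$, since $q_0=z_0=0$. Assume it for some $n$. Then $q_n^2<0.3$, so
\begin{equation}\label{glow}
g_n(t)\ge\tfrac12(1-q_n^2)t\ge0.35\,t\qquad(0\le t\le r_n).
\end{equation}
For $x\in G$ and $t=\norm{x-x_n}$, Taylor's formula and $2^\circ$ give
\begin{equation}\label{tay}
\norm{x-x_n-U_n(P(x)-P(x_n))}\le t-g_n(t).
\end{equation}

By \eqref{rule}, we have $z_n\le\delta_n\le\Delta_n\le r_n$ and $0\le\tau_{n+1}\le\tau_n$. Also
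\[
\norm{x_{n+1}-x_n}\le z_n+(\tau_n-\tau_{n+1})\norm{U_ny_0}=\delta_n,
\]
so $x_{n+1}\in G$. Since $\ell_n\Delta_n\le(1-q_n^2)^2/2$, we get $q_{n+1}\le(1+q_n^4)/2\le0.545$.

Let $E=I-U_nP'(x_{n+1})$. Then
\[
\norm E\le q_{n+1},\qquad U_{n+1}=(I+E)U_n,\qquad I-U_{n+1}P'(x_{n+1})=E^2 .
\]
Thus $U_{n+1}$ is invertible, and the first inequality of \eqref{inv} holds for $n+1$. At $x=x_{n+1}$ the left side of \eqref{tay} equals $\norm{U_n(P(x_{n+1})-\tau_{n+1}y_0)}$. Therefore
\begin{equation}\label{rec}
\begin{aligned}
\ell_{n+1}&\le(1+q_{n+1})\ell_n,\\
z_{n+1}&\le(1+q_{n+1})(\delta_n-g_n(\delta_n))=\tfrac12(1+q_{n+1})(q_{n+1}+q_n^2)\delta_n .
\end{aligned}
\end{equation}
In particular, as $\frac12\cdot1.545\cdot0.845<\frac23$,
\begin{equation}\label{contr}
z_{n+1}\le\tfrac23\delta_n .
\end{equation}

The quantity $R-\norm{x_n-x_0}$ decreases by at most $\delta_n$ in this step, and
\[
\frac{1-q_{n+1}^2}{\ell_{n+1}}\ge\frac{1-q_{n+1}}{\ell_n}=\frac{1-q_n^2}{\ell_n}-\delta_n .
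\]
Hence $r_{n+1}\ge r_n-\delta_n\ge0$. Using $g_n'(\delta_n)=1-q_{n+1}$, we find
\begin{align*}
\Delta_{n+1}\ge g_{n+1}(r_n-\delta_n)
&\ge(1+q_{n+1})\bigl[(1-q_{n+1})(r_n-\delta_n)-\tfrac12\ell_n(r_n-\delta_n)^2\bigr]\\
&=(1+q_{n+1})\bigl[g_n(r_n)-g_n(\delta_n)\bigr]\ge z_{n+1}.
\end{align*}
The last inequality follows from $g_n(r_n)\ge\delta_n$ and \eqref{rec}. The induction is complete.

We note two consequences of \eqref{rule}. If $\tau_{n+1}>0$, then $\delta_n=\Delta_n$. If $\tau_n=0$, then $\delta_n=z_n$ and $\tau_{n+1}=0$.

\medskip\noindent\textbf{Step 2. The curve.}
In the open ball $\norm{x-x_0}<\rho$, solve
\[
\xi'(\tau)=[P'(\xi(\tau))]^{-1}y_0,\qquad\xi(1)=x_0,
\]
for decreasing $\tau$. The right side is locally Lipschitz, and $P(\xi(\tau))=\tau y_0$ along the solution. Let $s(\tau)=\int_\tau^1\norm{\xi'}$, so that $\norm{\xi(\tau)-x_0}\le s(\tau)$. While $s<\rho$, conditions $1^\circ$, $3^\circ$ and the monotonicity of $m$ give $m(s)|s'|\le\eta$. Thus
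\[
\int_0^{s(\tau)}m\le(1-\tau)\eta\le(1-\tau)\int_0^\rho m .
\]
So $s(\tau)$ stays away from $\rho$ when $\tau$ stays away from $0$. At a positive left endpoint of its interval of existence, $\xi$ would have a limit inside the open ball and could be continued. Hence $\xi$ exists on $(0,1]$ and has length at most $\rho$. It extends continuously to $\tau=0$. The point $x^*=\xi(0)$ solves \eqref{eq}, and $\norm{x^*-x_0}\le\rho$.

\medskip\noindent\textbf{Step 3. The iterates follow the curve.}
We claim that
\begin{equation}\label{track}
\norm{\xi(\tau)-x_n}\le r_n\qquad(\tau_{n+1}\le\tau\le\tau_n).
\end{equation}
Suppose this holds at $\tau=\tau_n$, as it does for $n=0$. By \eqref{tay}, for $0\le\tau\le\tau_n$,
\begin{equation}\label{gz}
g_n(\norm{\xi(\tau)-x_n})\le\norm{U_n(\tau y_0-P(x_n))}\le z_n+(\tau_n-\tau)\norm{U_ny_0}.
\end{equation}
For $\tau_{n+1}<\tau\le\tau_n$ the right side is less than $\delta_n\le g_n(r_n)$, so $\norm{\xi(\tau)-x_n}\ne r_n$. Continuity gives \eqref{track} on the whole interval. Now \eqref{tay} at $x=\xi(\tau_{n+1})$ yields
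\[
\norm{\xi(\tau_{n+1})-x_{n+1}}\le r_n-\Delta_n\le r_n-\delta_n\le r_{n+1},
\]
and the claim follows by induction.

At points of $G$ where $P'$ is invertible, define
\[
w(x)=\min\Bigl\{\frac1{K\norm{[P'(x)]^{-1}}},\;R-\norm{x-x_0}\Bigr\}.
\]
Since $1/\norm{A^{-1}}=\inf_{\norm v=1}\norm{Av}$, the function $w$ has Lipschitz constant $1$.

Let $x=\xi(\tau)$ with $\tau_{n+1}\le\tau\le\tau_n$. By \eqref{track},
\[
\norm{U_nP'(x)}\le1+q_n^2+\ell_nr_n\le2,\qquad R-\norm{x-x_0}\le2(R-\norm{x_n-x_0}).
\]
Suppose that $w(x)$ is defined and positive, as it is for $\tau>0$. Then $\norm{U_n}\le2\norm{[P'(x)]^{-1}}$, and so $r_n\ge0.35\,w(x)$. With \eqref{glow} we obtain
\begin{equation}\label{low}
\ell_n\le2/w(x),\qquad\Delta_n>0.12\,w(x).
\end{equation}

For $\tau>0$ we also have $\norm{U_ny_0}=\norm{U_nP'(x)\xi'(\tau)}\le2\norm{\xi'(\tau)}$. Let $\lambda_n$ be the length of $\xi$ over $[\tau_{n+1},\tau_n]$. Integrating and using \eqref{contr}, we get
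\begin{equation}\label{key}
\delta_n=z_n+(\tau_n-\tau_{n+1})\norm{U_ny_0}\le\tfrac23\delta_{n-1}+2\lambda_n\qquad(\delta_{-1}=0).
\end{equation}

\medskip\noindent\textbf{Step 4. Proof of (a).}
Since $\sum\lambda_n\le\rho$, inequality \eqref{key} gives $\delta_n\le2\rho$ and $\sum\delta_n\le6\rho$. In particular $\delta_n\to0$. If $\tau_n$ had a positive limit $\bar\tau$, then by \eqref{low}
\[
\delta_n=\Delta_n\ge0.12\min_{\bar\tau\le\tau\le1}w(\xi(\tau))>0
\]
for all $n$, a contradiction. So $\tau_n\to0$. By \eqref{glow}, \eqref{track} and \eqref{gz}, we have $0.35\norm{\xi(\tau_n)-x_n}\le z_n\le\delta_n$. Hence $x_n\to x^*$.

\medskip\noindent\textbf{Step 5. The number of steps.}
Let $H<\infty$. Since $w(\xi(\tau))\ge\min\{m(s(\tau))/K,\,R-s(\tau)\}$,
\[
\int_0^1\frac{\norm{\xi'(\tau)}}{w(\xi(\tau))}\,d\tau\le H .
\]
The Lipschitz property of $w$ now gives $w(\xi(\tau))\ge e^{-H}w(x_0)$ for $\tau>0$. So the inverses of $P'(\xi(\tau))$ are uniformly bounded. It follows that $P'(x^*)$ is invertible and that the same bound for $w$ holds at $\tau=0$.

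Put $w_n=w(\xi(\tau_n))$, and let $H_n$ be the part of the last integral over $[\tau_{n+1},\tau_n]$. Then $\sum H_n\le H$ and
\[
H_n\ge\int_0^{\lambda_n}\frac{dt}{w_n+t}=\ln\Bigl(1+\frac{\lambda_n}{w_n}\Bigr).
\]
Let $\nu$ be the first index with $\delta_\nu<0.12\,w_{\nu+1}$. It exists because $\delta_n\to0$. By \eqref{low} we have $\delta_\nu<\Delta_\nu$, so $\tau_{\nu+1}=0$ and $w_{\nu+1}=w(x^*)$.

For $1\le n\le\nu$ we have $\delta_{n-1}\ge0.12\,w_n$. By \eqref{key} and Bernoulli's inequality,
\[
\frac{\delta_n}{\delta_{n-1}}\le\frac23\Bigl(1+25\frac{\lambda_n}{w_n}\Bigr)\le\frac23e^{25H_n}.
\]
Also $\delta_0\le r_0=w_0$. If $\nu\ge1$, it follows that
\[
0.12\,e^{-H}w_0\le\delta_{\nu-1}\le(2/3)^{\nu-1}e^{25H}w_0 .
\]
Thus in all cases
\[
\nu\le1+\frac{26H+\ln(25/3)}{\ln(3/2)}\le65H+7 .
\]

For $n>\nu$ we have $\delta_n=z_n\le\frac23\delta_{n-1}$. Together with \eqref{low} at $x=x^*$, this gives $\ell_{\nu+j}\delta_{\nu+j}\le0.24\,(2/3)^j$. Starting from $q_{\nu+1}^2<0.3$, we obtain in turn
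\[
q_{\nu+2}\le0.46,\qquad q_{\nu+3}\le0.32,\qquad q_{\nu+4}\le1/4 .
\]
Set $N=\nu+4$. Then $N\le65H+11$, $q_N\le1/4$, and $\delta_{N-1}\le(2/3)^3\cdot2\rho\le\rho$.

\medskip\noindent\textbf{Step 6. The order of convergence.}
Here we use the recurrence of \cite{KS}. For $n\ge N$ we have $\delta_n=z_n$ and $\ell_{n-1}\delta_{n-1}=q_n-q_{n-1}^2$. So \eqref{rec} gives
\[
q_{n+1}\le q_n^2+\tfrac12(1+q_n)^2(q_n^2-q_{n-1}^4).
\]
The right side is at most $2q_n^2$ when $q_n\le1/4$. By induction, $2q_{N+j}\le2^{-2^j}$. Since $q_{n-1}^2\le q_n$, \eqref{rec} also gives $\delta_n\le\frac54q_n\delta_{n-1}\le\frac5{16}\delta_{n-1}$ for $n\ge N$. Therefore, for $n=N+j$,
\[
\norm{x_n-x^*}\le\sum_{k\ge n}\delta_k\le\tfrac{16}{11}\delta_n\le2q_n\delta_{n-1}\le2^{-2^j}\delta_{N-1}.
\]
This proves (b).

\medskip\noindent\textbf{Step 7. Proof of (c).}
We have $\rho_0\le1/(BK)$, so Banach's lemma gives $3^\circ$. The identity $\rho_0-BK\rho_0^2/2=B\eta$ gives $4^\circ$. Since $\ell_0\le BK$ and $\rho_0\le r_0$, it also gives
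\[
\Delta_0\ge g_0(\rho_0)\ge B\eta\ge\norm{U_0y_0}.
\]
Hence $\delta_0=\norm{U_0y_0}$ and $\tau_1=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We use the resisting oracle of Nemirovsky and Yudin \cite{NY}. For a recent application to fixed points, see \cite{JR}. The first map below is built from a smoothed form of Lindley's recursion in queueing theory. All vector norms are maximum norms.

Let $\psi(t)=0$ for $t\le\frac14$, and $\psi(t)=t-\frac14-\tanh(t-\frac14)$ otherwise. Then $\psi\in C^2$ and
\[
0\le\psi'\le1,\qquad0\le\psi''\le2(1-\psi'),\qquad\psi(t)\ge t-\tfrac54 .
\]
Call a $C^2$ diffeomorphism $F$ of $\R^{T+1}$, with coordinates $u_0,\dots,u_T$, a \emph{chain} if:
\begin{itemize}
\item $F(0)=0$, $\norm{(F^{-1})'}\le3$ and $\norm{F''}\le16$;
\item near any point with $u_k=\dots=u_T=0$, the map $F(u)-u$ depends only on $u_0,\dots,u_k$, and its components of index greater than $k$ vanish.
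\end{itemize}

\noindent\textbf{The first chain.}
Put $c_T=u_T$ and $c_{k-1}=u_{k-1}-\psi(u_{k-1}-c_k)$ for $k=T,\dots,1$. Define
\[
F_0(u)=c_0,\qquad F_k(u)=c_k+c_{k-1}-u_{k-1}\quad(1\le k\le T).
\]
If $F(u)=y$, then $u_{k-1}-c_k=c_{k-1}-y_k$, and so
\[
c_0=y_0,\qquad c_k=y_k+\psi(c_{k-1}-y_k),\qquad u_{k-1}=c_{k-1}+c_k-y_k,\qquad u_T=c_T .
\]
Conversely, these formulas give a preimage of any $y$. Thus $F$ is a $C^2$ diffeomorphism.

Since $0\le\psi'\le1$, induction shows that the gradient of each $c_k$ has nonnegative entries with sum $1$. This is true both with respect to $u$ and with respect to $y$. Hence $\norm{(F^{-1})'}\le3$. For the second derivatives with respect to $u$,
\[
\norm{c_{k-1}''}\le4\psi''+\psi'\norm{c_k''}\le8(1-\psi')+\psi'\norm{c_k''},
\]
where $\psi',\psi''$ are taken at $u_{k-1}-c_k$. As $c_T''=0$, we get $\norm{c_k''}\le8$ for all $k$, and $\norm{F''}\le16$.

If $|u_j|<1/8$ for $j\ge k$, then $c_j=u_j$ for $j\ge k$. Consequently $F_j(u)=u_j$ for $j>k$, while $F_0,\dots,F_k$ depend only on $u_0,\dots,u_k$. So $F$ is a chain. Finally, $c_{k-1}\le c_k+\frac54$, which gives
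\begin{equation}\label{clock}
u_T\ge F_0(u)-\tfrac54T .
\end{equation}

\noindent\textbf{The second chain.}
Let $\sigma(t)=\psi(4t)/(4\psi(4))$. It vanishes near $0$, and $\sigma(1)=1/4$. Since $\psi(4)\ge11/4$, we have $|\sigma'|\le1/2$ and $|\sigma''|\le3$. With $b_k=4^{1-2^k}$, put
\[
\tilde F_0(u)=u_0,\qquad\tilde F_k(u)=u_k-b_{k-1}^2\,\sigma(u_{k-1}/b_{k-1})\quad(1\le k\le T).
\]
This map is triangular, with $\norm{\tilde F'-I}\le1/2$ and $\norm{\tilde F''}\le3$. It is therefore a chain, and $\tilde F(b_0,\dots,b_T)=(1,0,\dots,0)$.

\medskip\noindent\textbf{Embedding a chain.}
Fix disjoint blocks of $T+2$ coordinates in $\R^d$, numbered $0,\dots,T$. Let $\varphi_k$ be a functional of norm $1$ depending only on block $k$. Let $v_k$ be a unit vector supported in that block with $\varphi_k(v_k)=1$. Put $Lx=(\varphi_k(x))_k$ and $Vu=\sum u_kv_k$, so that $\norm L=\norm V=1$ and $LV=I$.

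For any chain $F$, the maps
\[
\Phi(x)=x+V(F(Lx)-Lx),\qquad y\mapsto y+V(F^{-1}(Ly)-Ly)
\]
are inverse to each other. Hence $\norm{(\Phi^{-1})'}\le5$ and $\norm{\Phi''}\le16$. For $0<\gamma\le h/400$, it follows that
\[
P(x)=\frac{400}{B^2K}\bigl(\Phi(x/\beta)-\gamma v_0\bigr),\qquad\beta=\frac{80}{BK}=\frac{80B\eta}h,
\]
belongs to $\mathcal P_d$. Its unique zero satisfies $F(Lx^*/\beta)=(\gamma,0,\dots,0)$.

Let $p_0,\dots,p_{T-1}$ be the points chosen by the method, and $p_T$ its output. We choose $\varphi_k$ and $v_k$ only after $p_k$ is named, requiring $\varphi_k(p_0)=\dots=\varphi_k(p_k)=0$. The size of the block permits this. Then $\varphi_j(p_k)=0$ for all $j\ge k$. By the chain property, $P$ near $p_k$ is determined by the $\varphi_j,v_j$ with $j\le k$. So each answer can be given in time and agrees with the final map $P$. Since $\varphi_T(p_T)=0$,
\[
\varepsilon B\eta\ge\norm{p_T-x^*}\ge\varphi_T(x^*).
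\]

For the first chain, with $\gamma=h/400$, inequality \eqref{clock} gives $\varepsilon\ge\frac15(1-500T/h)$. As $\varepsilon\le1/10$, we get $T\ge h/1000$.

For the second chain, with $\gamma=1$, we have $\varphi_T(x^*)=\beta b_T$, so $\varepsilon\ge(320/h)\,4^{-2^T}$. Since $h/320\le4T\le4^{2^T}$, this gives $\varepsilon\ge2^{-2^{T+2}}$, which is the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Section \ref{num} shows the failure at $h=1$. Let $h<1$. Replacing $P(x)$ by $B^2K\,P(x/(BK))$ only rescales the iterates, so we may take $B=K=1$.

Since $P'$ is self-adjoint, $P$ is the gradient of a strongly convex function $f$. Its minimizer $x^*$ is the unique solution, and
\[
\norm{x-x^*}\le\norm{P(x)},\qquad\tfrac12\norm{x-x^*}^2\le f(x)-f(x^*)\le\tfrac12\norm{P(x)}^2 .
\]
Write $A_n=P'(x_n)$, $d_n=x_{n+1}-x_n$, $s_n=\norm{d_n}$ and $\chi(t)=t(2-t)$. All $U_n$ are self-adjoint. We have $s_0\le h<1$ and $\norm{P(x_1)}\le s_0^2/2$, so $f(x_1)-f(x^*)\le1/8$.

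We show by induction that $s_n<1$, that $f(x_{n+1})-f(x^*)\le1/8$, and that
\begin{equation}\label{order}
\mu_nA_n^{-1}\le U_n\le A_n^{-1},\qquad\text{where }\mu_0=1,\quad\mu_{n+1}=\chi((1-s_n)\mu_n)\in(0,1].
\end{equation}
These statements hold for $n=0$. Assume them for $n-1$, and write $s=s_{n-1}$. Since $A_{n-1}\ge I$,
\[
(1-s)A_{n-1}\le A_n\le(1+s)A_{n-1}.
\]
The operator $U_{n-1}A_n$ is similar to $U_{n-1}^{1/2}A_nU_{n-1}^{1/2}$, so its spectrum lies in $[(1-s)\mu_{n-1},1+s]$. As $\chi(1+s)=\chi(1-s)$, the spectrum of $U_nA_n=\chi(U_{n-1}A_n)$ lies in $[\mu_n,1]$. This operator is similar to the self-adjoint operator $A_n^{1/2}U_nA_n^{1/2}$, which proves \eqref{order}.

It follows that $\langle P(x_n),d_n\rangle=-\langle U_n^{-1}d_n,d_n\rangle\le-\langle A_nd_n,d_n\rangle$. For $0\le t\le1$, Taylor's formula gives
\[
f(x_n+td_n)-f(x_n)\le\Bigl(\frac{t^2}2-t\Bigr)\langle A_nd_n,d_n\rangle+\frac{(ts_n)^3}6
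\le-\frac{(ts_n)^2}2+\frac{(ts_n)^3}6 .
\]
If $s_n\ge0.6$, then the choice $ts_n=0.6$ lowers $f$ by at least $0.144>1/8$, which is impossible. So $s_n<0.6$ and $f(x_{n+1})\le f(x_n)-0.4s_n^2$. This completes the induction. It also shows that $s_n\to0$ and that $x_n$ and $A_n$ are bounded.

Fix $0<\alpha<1/2$. For large $n$ we have $\mu_{n+1}\ge\chi((1-\alpha)\mu_n)$. The map $t\mapsto\chi((1-\alpha)t)$ is increasing and concave on $[0,1]$, with slope greater than $1$ at $0$. Its positive orbits therefore tend to its fixed point $(1-2\alpha)/(1-\alpha)^2$. Letting $\alpha\to0$, we obtain $\mu_n\to1$. Hence
\[
\norm{x_n-x^*}\le\norm{P(x_n)}\le\norm{A_n}s_n/\mu_n\to0,\qquad
\norm{I-U_nA_n}\le(1-\mu_n)\norm{A_n}^{1/2}\to0 .
\]

Finally, put $\ell_n=\norm{U_n}\le1$ and $z_n=\delta_n=s_n$. Choose a large $N$, and define $q_{N-1}=\norm{I-U_{N-1}A_{N-1}}^{1/2}$ and $q_{n+1}=q_n^2+\ell_n\delta_n$ for $n\ge N-1$. For $N$ large enough, $q_N\le1/4$. In Step 1, the derivation of \eqref{rec} and of $\norm{I-U_{n+1}A_{n+1}}\le q_{n+1}^2$ used only $\norm{I-U_nA_n}\le q_n^2$ and $\norm{x_{n+1}-x_n}\le\delta_n$. So these inequalities hold for $n\ge N-1$, and Step 6 gives $\norm{x_{N+j}-x^*}\le2^{-2^j}s_{N-1}$.
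\end{proof}

\end{document}
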